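# THE GENERALIZED WEBER PROBLEM: LOCALIZATION BY AN ANGLE BISECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Carrizosa, Conde, Muñoz-Márquez and Puerto proved that the planar Weber problem with expected distances has an optimal solution in the convex hull of $D-F$, provided that the demand set $D$ and the facility shape $F$ are compact and distances come from a norm. We give a short self-contained proof in the same generality. A point outside the hull is moved along the bisector of the angle under which it sees the hull, until it reaches the hull. The triangle inequality shows that no distance to a point of the hull has increased. Neither Helly's theorem, nor the finite case, nor any supporting line of the unit ball is needed.*

Keywords: Weber problem, dominance, normed planes, angle bisector.

**Résumé.** – *Pour une norme quelconque du plan, un ensemble de demande compact $D$ et une forme compacte $F$, le problème de Weber généralisé admet une solution optimale dans l'enveloppe convexe de $D-F$. Nous donnons de ce théorème connu une preuve courte, fondée sur une bissectrice et sur l'inégalité triangulaire.*

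Mots clés : Problème de Weber, dominance, plans normés, bissectrice.

## 1. INTRODUCTION

A first step in solving a location problem is to find a small set that must contain an optimal site. For the Euclidean distance the convex hull of the demand is such a set, since the projection of a point onto the hull is at least as close as that point to all of the demand. This kind of argument goes back to Fejér [4]; *see* also Phelps [8]. For other norms of the plane the conclusion survives, but the nearest point of the hull no longer does the job.

Wendell and Hurter [10] established the convex hull property for every planar norm and finitely many demand points. Carrizosa, Conde, Muñoz-Márquez and Puerto [2, Theorem 3.3] extended it to a demand and a facility that are both spread over compact regions. This localization theorem, which we take as the main theorem of [2], is our subject. The proof in [2] first establishes that an optimum exists. It then applies Helly's theorem to a possibly infinite family of balls, and settles the resulting three-point problem by quoting [10]. Carrizosa and Frenk [3] study in general how dominating sets can be assembled from those of simpler problems.

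Two other approaches are close to the present one. Moran, Shlimovich and Yehudayoff [7, Theorem 1] prove the finite case directly. They use separation, subdifferential calculus and a tangent to the unit ball, with an additional argument for flat pieces of its boundary. Karlovitz [5] constructs nonexpansive retractions onto closed convex subsets of a normed plane, a stronger result from which localization follows. That approach rests on nearest points for a second norm, the antinorm, and on the duality between the two norms; *see* Martini and Swanepoel [6].

Both approaches find the direction in which to move from supporting lines of the unit ball. The aim of this paper is to show that the direction can simply be written down. It is $u+v$, where $u$ and $v$ are the unit vectors along the two sides of the angle under which the hull is seen. The ray with this direction is Busemann's angular bisector [1], [6, Section 8.1]. The bisector and the idea of arguing by dominance are thus borrowed. Our contribution is the observation that the first point of the hull on this ray dominates the starting point, by the triangle inequality alone.

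The paper is organized as follows. Section 2 states the problem. Section 3 contains the whole proof of the localization theorem. Section 4 shows that the theorem fails for asymmetric gauges, and records the standard arguments for the other theorems of [2]. Section 5 compares the proof with earlier ones.

## 2. FORMULATION AND NOTATION

A *gauge* is a positively homogeneous, subadditive function $\gamma:\mathbb R^2\to\mathbb R$ that is positive away from the origin. It is a *norm* if also $\gamma(-x)=\gamma(x)$ for all $x$.

Let $D$ and $F$ be nonempty compact subsets of $\mathbb R^2$, carrying arbitrary Borel probability measures $P$ and $Q$ respectively. The Generalized Weber problem of [2] is

$$\min_{x\in\mathbb R^2}\ \nu_F(x),\qquad \nu_F(x)=\int_F\int_D\gamma(x+f-d)\,\mathrm dP(d)\,\mathrm dQ(f). \tag{1}$$

We write $D-F=\{d-f: d\in D,\ f\in F\}$. This set is compact, and hence so is its convex hull $\operatorname{conv}(D-F)$.

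## 3. PROPERTIES

In this section $\gamma$ is any norm on $\mathbb R^2$. We begin with the dominance property, in which the measures play no part.

PROPERTY 3.1: *Let $K\subset\mathbb R^2$ be nonempty, compact and convex. For every $x\in\mathbb R^2$ there is $y\in K$ such that*

$$\gamma(z-y)\le\gamma(z-x)\qquad\text{for all } z\in K. \tag{2}$$

*Proof:* If $x\in K$, take $y=x$. Otherwise translate so that $x=0\notin K$. The directions of the points of $K$ form a compact connected subset of the circle with no two opposite points. They therefore form a closed arc of angle less than $\pi$, possibly a single point. Let $u$ and $v$ point in its two end directions, with $\gamma(u)=\gamma(v)=1$. Then every point of $K$ is a nonnegative combination of $u$ and $v$, and $K$ contains a positive multiple of each. Put $w=u+v$.

Let $z=su+tv\in K$ with $s,t\ge0$. Since $u$ and $v$ play the same role, assume $s\ge t$. The segment from $z$ to a point $\beta v\in K$, $\beta>0$, contains the point

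$$\frac{\beta z+(s-t)\,\beta v}{\beta+s-t}=\frac{\beta s}{\beta+s-t}\,w .$$

As $K$ is convex and closed, there is thus a least $\lambda\ge0$ with $\lambda w\in K$, and it satisfies $\lambda\le s$. Set $y=\lambda w$. This point does not depend on $z$.

Now $z-sw=(t-s)v$, so the triangle inequality gives

$$\gamma(z-sw)=s-t=\gamma(su)-\gamma(tv)\le\gamma(su+tv)=\gamma(z). \tag{3}$$

Hence the closed ball with center $z$ and radius $\gamma(z)$ contains both $0$ and $sw$. It therefore contains $y$, which lies between them. This is (2). □

The localization theorem follows by integration.

THEOREM 3.1 ([2, Theorem 3.3]): *Let $\gamma$ be a norm on $\mathbb R^2$, and let $P$ and $Q$ be probability measures on the compact sets $D$ and $F$. Then Problem* (1) *has an optimal solution in* $\operatorname{conv}(D-F)$.

*Proof:* Since $|\nu_F(x)-\nu_F(x')|\le\gamma(x-x')$, the function $\nu_F$ is continuous. Let $x^*$ minimize it over the compact set $K=\operatorname{conv}(D-F)$. Given $x\in\mathbb R^2$, take $y\in K$ from Property 3.1. Integrating (2) with $z=d-f$ gives

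$$\nu_F(x^*)\le\nu_F(y)\le\nu_F(x).\qquad\square$$

The proof is now complete. The construction also shows how little information about the norm is needed.

COROLLARY 3.1: *In Property* 3.1 *let $x\notin K$, and let $a,b\in K$ lie on the two sides of the angle under which $K$ is seen from $x$. Then a single point $y\in K$ satisfies* (2) *for all norms with a given value $\rho$ of the ratio $\gamma(a-x)/\gamma(b-x)$.*

*Proof:* For each such norm, $w$ is a positive multiple of $(a-x)+\rho\,(b-x)$. The ray, and its first point in $K$, are therefore the same for all of them. □

The next example shows that the bisector can be the only possible choice.

*Example 3.1:* Let $x=0$ and let $K$ be the segment joining $a=(1,0)$ to $b=(0,2)$. For every $l_p$ norm, $1\le p\le\infty$, the construction gives $w=(1,1)$ and $y=(2/3,2/3)$. For the $l_1$ norm the segment has length $3$, and (2) requires a point within distance $1$ of $a$ and within distance $2$ of $b$. So no other point of $K$ satisfies (2). In particular, both the $l_1$-nearest point $(1,0)$ and the Euclidean nearest point $(4/5,2/5)$ fail.

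## 4. THE MODEL WITH A GENERAL GAUGE

Nothing in this section is needed for Theorem 3.1. We first check that the symmetry of $\gamma$, used in (3), cannot be dropped.

*Example 4.1:* Take the triangular gauge of [2, Example 4.1],

$$\gamma(x)=\max\{2x_1+x_2,\ -2x_1+x_2,\ -x_2\}.$$

Let $F=\{0\}$, and let $D=\{(-1,0),(1,0)\}$ with equal weights. Then $\nu_F=2$ on the whole segment $\operatorname{conv}(D-F)$, whereas $\nu_F(0,-1)=1$.

The other theorems of [2] do hold for gauges. For completeness we include their proofs, which are standard and for which no novelty is claimed. We use one textbook fact [9, Theorem 25.5]: a finite convex function on $\mathbb R^2$ is differentiable outside a Lebesgue null set, and its gradient is continuous on the set where it exists.

THEOREM 4.1 ([2, Theorems 3.1, 3.2, 3.4 and 4.1]): *For any gauge $\gamma$, the optimal solutions of Problem* (1) *form a nonempty compact convex set. If $P$ is absolutely continuous, then also:*

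(i) *The optimal solution is unique when the boundary of the unit ball of $\gamma$ contains no nondegenerate segment.*

(ii) *The function $\nu_F$ is continuously differentiable, with*

$$\nabla\nu_F(x)=\int_F\int_D\nabla\gamma(x+f-d)\,\mathrm dP(d)\,\mathrm dQ(f).$$

(iii) *Suppose that $F=\{0\}$ and $\gamma(x)=\max_{1\le i\le n}\langle v^i,x\rangle$, with distinct vectors $v^i$. Put $C_i=\{x:\gamma(x)=\langle v^i,x\rangle\}$. Then*

$$\nabla\nu_F(x)=\sum_{i=1}^nP(x-C_i)\,v^i .$$

*Proof:* Let $\mu$ be the law of $z=d-f$ under $P\otimes Q$, so that $\nu_F(x)=\int\gamma(x-z)\,\mathrm d\mu(z)$. This function is finite and convex, hence continuous, and $\nu_F(x)\ge\gamma(x)-\max_{z\in D-F}\gamma(z)$. The first assertion follows. From now on $P$ is absolutely continuous, and by Fubini's theorem so is $\mu$.

(i) If $x\ne x'$, the vectors $x-z$ and $x'-z$ are linearly independent for all $z$ off the line through $x$ and $x'$. The triangle inequality for them is then strict $\mu$-almost everywhere. Thus $2\nu_F((x+x')/2)<\nu_F(x)+\nu_F(x')$, and $x,x'$ cannot both be optimal.

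(ii) Fix $x$. For $\mu$-almost every $z$, the quotient

$$\frac{\gamma(x+h-z)-\gamma(x-z)-\langle\nabla\gamma(x-z),h\rangle}{\|h\|_2}$$

is defined and tends to $0$ with $h$. It is uniformly bounded because $\gamma$ is Lipschitz. Dominated convergence gives differentiability and the formula. The gradient is continuous by the quoted fact, applied to $\nu_F$.

(iii) Outside finitely many lines, each point belongs to exactly one $C_i$, and there $\nabla\gamma=v^i$. Insert this in (ii). □

## 5. CONCLUDING REMARKS

We have proved the localization theorem of [2] for all planar norms, all compact sets $D,F$ and all probability measures on them. The argument uses the plane only to place $K$ between two rays that meet it, and its only estimate is (3).

Compared with [2], the proof dispenses with Helly's theorem and with the theorem of Wendell and Hurter, which is recovered by taking $K$ to be a polygon. It also obtains the existence of an optimum instead of requiring it beforehand. Compared with [7], it needs no subgradients or optimality conditions, and it treats corners and flat pieces of the unit ball without any special case. Compared with the route through [5, 6], it needs no dual norm, no orthogonality relation and no nearest-point problem in a second norm. Two evaluations of $\gamma$ determine the direction of the move. We do not claim that the map $x\mapsto y$ is nonexpansive, and localization does not require this.

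The statements of Property 3.1 and Theorem 3.1 are known, and what we offer is their proof. We know of no earlier use of the bisector for this purpose, although our knowledge of [5] and [10] comes from abstracts and later accounts rather than from the full texts.

## REFERENCES

1. H. Busemann, Planes with analogues to Euclidean angular bisectors, *Mathematica Scandinavica*, 1975, *36*, pp. 5-11.
2. E. Carrizosa, E. Conde, M. Muñoz-Márquez and J. Puerto, The generalized Weber problem with expected distances, *RAIRO Recherche opérationnelle*, 1995, *29*, pp. 35-57.
3. E. Carrizosa and J. B. G. Frenk, Dominating sets for convex functions with some applications, *Journal of Optimization Theory and Applications*, 1998, *96*, pp. 281-295.
4. L. Fejér, Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen, *Mathematische Annalen*, 1922, *85*, pp. 41-48.
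5. L. A. Karlovitz, The construction and application of contractive retractions in 2-dimensional normed linear spaces, *Indiana University Mathematics Journal*, 1972, *22*, pp. 473-481.
6. H. Martini and K. J. Swanepoel, Antinorms and Radon curves, *Aequationes Mathematicae*, 2006, *72*, pp. 110-138; arXiv:math/0409200.
7. S. Moran, A. Shlimovich and A. Yehudayoff, Intuitive norms are Euclidean, arXiv:2501.02561, 2025.
8. R. R. Phelps, Convex sets and nearest points. II, *Proceedings of the American Mathematical Society*, 1958, *9*, pp. 867-873.
9. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
10. R. E. Wendell and A. P. Hurter, Location theory, dominance, and convexity, *Operations Research*, 1973, *21*, pp. 314-320.
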